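# How precise is the empirical out-of-sample variance of a rolling minimum variance portfolio in high dimensions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the limit laws of the empirical out-of-sample variance of the sample global minimum variance portfolio of $p$ assets, when it is re-estimated at each of $m$ dates from the last $n\ge p$ returns. The returns are independent and normal, with known mean and an arbitrary nonsingular covariance matrix, and $m/n$ has a finite positive limit. If $p/n\to c\in(0,1)$, the limit is normal at rate $\sqrt m$. Its explicit variance exceeds the value for independent portfolio returns, although each autocorrelation of the squared returns is only $O(1/n)$. If $p/n\to1$, the limit depends on $\nu=n-p$. It is normal at the slower rate $\sqrt{m/\log(n/\nu)}$ for $\nu\ge3$, normal at that rate with a larger variance for $\nu=2$, and stable for $\nu=1$ and $\nu=0$. The logarithm comes from long memory created by the rolling window: for fixed $\nu\ge1$, the normalized autocovariance of the squared returns at lag $k$ tends to $2k/\{(k+\nu)(k+\nu+1)\}$. The empirical out-of-sample relative loss is also covered when $\lim p/m<1$.

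## 1 Introduction

The global minimum variance (GMV) portfolio of $p$ assets with covariance matrix $\Sigma$ has weights and variance
$$
w_{GMV}=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1^\top\Sigma^{-1}\mathbf 1},\qquad V_{GMV}=\frac1{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.
$$
If $\Sigma$ is estimated from $n$ observations and $p/n\to c<1$, the variance of the fitted portfolio is larger by the factor $(1-c)^{-1}$ (see El Karoui, 2010; Frahm and Memmel, 2010; Bodnar, Parolya and Schmid, 2018). Bodnar, Parolya and Thorsén (2021) ask whether this loss can be measured on $m$ further observations. For weights that are estimated once and then held, they prove that the empirical out-of-sample variance and relative loss have the same limits as their population counterparts.

Their empirical study has two features that these limit theorems do not describe. The estimation window moves through time, and for $n=200$ and $p=190$ it exceeds the dimension by only ten observations. We ask how precise the two measures are in such a design.

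We use the usual rolling backtest (DeMiguel, Garlappi and Uppal, 2009), in which each fitted portfolio is held for one period. For centred returns $y_t$ and $t=n+1,\dots,n+m$, let
$$
S_t=\frac1n\sum_{i=t-n}^{t-1}y_iy_i^\top,\qquad \hat w_t=\frac{S_t^{-1}\mathbf 1}{\mathbf 1^\top S_t^{-1}\mathbf 1},\qquad r_t=\hat w_t^\top y_t .
$$
The empirical out-of-sample variance and, for $m\ge p$, the empirical out-of-sample relative loss are
$$
\hat V_m=\frac1m\sum_{t=n+1}^{n+m}r_t^2,\qquad 
\hat L_m=\frac{m-p+1}{m}\,\hat V_m\,\mathbf 1^\top S_{\rm out}^{-1}\mathbf 1-1,
$$
where $S_{\rm out}=m^{-1}\sum_{t=n+1}^{n+m}y_ty_t^\top$. The factor $(m-p+1)/m$ is the finite-sample form of the correction used by Bodnar, Parolya and Thorsén.

This paper finds the limit laws of both statistics for independent normal returns, with $m$ proportional to $n$, up to and including the case $n=p$. The returns $r_t$ are uncorrelated, but their squares are not. For $c<1$ the dependence is negligible at each lag, yet it changes the limiting variance. For $c=1$ it changes the rate of convergence, and for $n-p\le1$ it is overtaken by heavy tails.

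The closest inference results come from forecast evaluation. West (1996) keeps the dimension fixed, in which case estimation error is asymptotically irrelevant for this loss. Giacomini and White (2006) keep the window bounded. With an expanding window, the standardized prediction errors are exactly independent (Brown, Durbin and Evans, 1975), so the effect found here comes from discarding observations. Paskaramoorthy, van Zyl and Gebbie (2025) study the bias caused by resampling a rolling backtest, and Chang et al. (2026) study the out-of-sample variance for $p>n$. In random matrix theory, Dumitriu and Paquette (2018) treat polynomial spectral statistics of overlapping Wishart matrices. We know of no earlier limit law for $\hat V_m$ when $p$, $n$ and $m$ are comparable. The regression form of the GMV portfolio, on which our proofs rest, is from Kempf and Memmel (2006).

Section 2 describes the dependence of the realized returns, and Section 3 gives the limit laws. Section 4 evaluates them numerically, and Section 5 summarizes. All proofs are in the appendix (Section 6).

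## 2 Realized returns of the rolling portfolio

We make two assumptions.

**(A1)** The vectors $y_1,y_2,\dots$ are independent $N_p(0,\Sigma)$, and $\Sigma$ is positive definite.

**(A2)** $p\le n$, $p/n\to c\in(0,1]$ and $m/n\to\rho\in(0,\infty)$ as $n\to\infty$.

No bound on the spectrum of $\Sigma$ is needed. Write $\nu=n-p$. For $\nu\ge1$ the returns $r_t$ are martingale differences, and it is well known that
$$
\mathbb E r_t^2=\theta V_{GMV},\qquad \theta=\frac{n-1}{\nu}.
$$
Put $u_t=r_t^2/(\theta V_{GMV})$. The variables $u_t$ and $u_{t+k}$ are independent for $k>n$.

**Theorem 2.1.** *Assume (A1) and (A2). Uniformly in $1\le k\le n$:*

*(i) if $c<1$, then $\operatorname{Cov}(u_t,u_{t+k})=O(1/n)$;*

*(ii) if $c=1$ and $\nu\ge1$, then*
$$
\operatorname{Cov}(u_t,u_{t+k})=\frac{2k}{(k+\nu)(k+\nu+1)}+O(n^{-1/2}).
$$

For fixed $\nu$, the limit in (ii) peaks near lag $\nu$, decays like $2/k$, and is not summable. The backtest thus displays volatility clustering with long memory, although the asset returns are independent. The covariance is finite even for $\nu=1,2$, where $u_t$ has infinite variance.

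## 3 Empirical out-of-sample variance and relative loss

For $c\in(0,1)$ and $\kappa\in[0,1]$ define
$$
\gamma_c(\kappa)=c\kappa\left[\frac{2-c-\kappa}{(1-c+c\kappa)^2}-\frac{2(1-c)^2(1-\kappa)}{(1-c+c\kappa)^3}\right],
$$
$$
\sigma^2=2+4\int_0^{\min(1,\rho)}\Big(1-\frac\kappa\rho\Big)\gamma_c(\kappa)\,d\kappa .
$$
We have $\gamma_c(\kappa)>0$ for $\kappa>0$, because $1-c+c\kappa>1-c$ and $2-c-\kappa\ge2(1-c)(1-\kappa)$. Hence $\sigma^2>2$.

**Theorem 3.1.** *Assume (A1) and (A2) with $c<1$.*

*(i) It holds that*
$$
\sqrt m\Big(\frac{\hat V_m}{\theta V_{GMV}}-1\Big)\stackrel d\to N(0,\sigma^2).
$$

*(ii) If $\rho>c$, then $\sqrt m\{(1+\hat L_m)/\theta-1\}\stackrel d\to N(0,\sigma_L^2)$, where*
$$
\sigma_L^2=\sigma^2+\frac{2\rho}{\rho-c}-4\int_0^\rho\psi(\min(t,1))\,dt,\qquad
\psi(w)=\frac{1-c+w}{\rho-cw}-\frac{(1-c)(\rho-c)w}{(\rho-cw)^2}.
$$

*(iii) Part (i) also holds for an arbitrary unknown mean, if $S_t$ is the centred sample covariance matrix and $r_t=\hat w_t^\top(y_t-\bar y_t)$, where $\bar y_t$ is the mean of the estimation window.*

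Independent returns with the same marginal law would give the variance 2 in (i). By Theorem 2.1(i), a long-run variance truncated at any lag $o(n)$ also tends to 2, and so misses the whole correction.

To treat $c=1$, let $\mathcal S_{3/2}$ and $\mathcal S_1$ be the stable variables with
$$
\log\mathbb Ee^{iu\mathcal S_{3/2}}=\frac2\pi\int_0^\infty\frac{e^{iuy}-1-iuy}{y^{5/2}}\,dy,\qquad
\log\mathbb Ee^{iu\mathcal S_1}=\frac12\int_0^\infty\frac{e^{iuy}-1-iu\min(y,1)}{y^2}\,dy .
$$

**Theorem 3.2.** *Assume (A1) and (A2) with $c=1$.*

*(i) If $\nu\ge3$, whether bounded or not, then*
$$
\sqrt{\frac m{\log(n/\nu)}}\Big(\frac{\hat V_m}{\theta V_{GMV}}-1\Big)\stackrel d\to N(0,4).
$$

*(ii) If $\nu=2$, the same expression converges in distribution to $N(0,11/2)$.*

*(iii) If $\nu=1$, then $m^{1/3}\{\hat V_m/(\theta V_{GMV})-1\}\stackrel d\to\mathcal S_{3/2}$.*

*(iv) If $\nu=0$, then $\hat V_m/(nV_{GMV})-\tfrac12\{\log(4m)-1\}\stackrel d\to\mathcal S_1$.*

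*If $\rho>1$, all four statements also hold with $1+\hat L_m$ in place of $\hat V_m/V_{GMV}$.*

In (i) the limit is produced entirely by the long memory, and in (iii) and (iv) entirely by heavy tails. In (ii) the two effects have the same order and contribute $4$ and $3/2$, respectively. Passing to the relative loss removes neither effect.

The two theorems immediately give the coverage of the interval that would be used for independent normal returns.

**Corollary 3.3.** *Assume (A1), (A2) and $\nu\ge1$, and let $z>0$. The probability that $|\hat V_m/(\theta V_{GMV})-1|\le z\sqrt{2/m}$ tends to $2\Phi(z\sqrt2/\sigma)-1<2\Phi(z)-1$ if $c<1$, and to zero if $c=1$.*

For $c<1$, replacing $2$ by $\sigma^2$ restores the nominal level. This requires only $p$, $n$ and $m$.

## 4 Numerical illustration

For $\rho\ge1$, integration gives $\sigma^2=2+4I_0-4I_1/\rho$, where $\ell_c=-\log(1-c)$ and
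$$
I_0=\frac{(2-c)^2}{c^2}\ell_c-\frac{2(2-c)}c,\qquad
I_1=\frac{3-2c}{c^3}\Big\{\frac{c(6-5c)}2-(1-c)(3-c)\ell_c\Big\}.
$$
Thus $\sigma^2\to2$ as $c\to0$, in line with West (1996). As $c\to1$ we get $\sigma^2\sim4\ell_c$, in line with Theorem 3.2(i).

The table shows the inflation factor $\sigma^2/2$ and the limiting coverage of the nominal 95% interval in Corollary 3.3. These are values of the asymptotic formulas, not simulation results.

| $c$ | $\sigma^2/2$, $\rho=1$ | Coverage, $\rho=1$ | $\sigma^2/2$, $\rho=10$ | Coverage, $\rho=10$ |
|---|---|---|---|---|
| 0.50 | 1.20 | 0.93 | 1.45 | 0.90 |
| 0.90 | 2.36 | 0.80 | 2.93 | 0.75 |
| 0.95 | 3.16 | 0.73 | 3.82 | 0.68 |

The first and last rows are the concentration ratios in the empirical study of Bodnar, Parolya and Thorsén (2021). At $c=0.95$, the asymptotic standard error of a long backtest is almost twice the one computed under independence.

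## 5 Summary

A rolling window makes the squared returns of a high-dimensional sample GMV portfolio dependent. For $c<1$ this inflates the asymptotic variance of the empirical out-of-sample variance by an explicit factor. For $c=1$ it slows the convergence of both empirical measures by the square root of a logarithm, and their limits cease to be normal when $n-p\le1$. The results assume normal returns and, except in Theorem 3.1(iii), a known mean. Shrinkage portfolios are not covered.

## 6 Appendix

### 6.1 Reduction and standard facts

Put $d=p-1$, $q=\nu+2=n-d+1$, $N=n+m$ and $\mathcal T=\{n+1,\dots,N\}$. Rescale so that $V_{GMV}=1$. Choose a $p\times d$ matrix $H$ with $H^\top\mathbf 1=0$ and $H^\top\Sigma H=I$. Then $\varepsilon_t=w_{GMV}^\top y_t$ and $x_t=H^\top y_t$ are independent and standard normal. Every portfolio has the form $w_{GMV}-H\beta$, with return $\varepsilon_t-\beta^\top x_t$. Hence $\hat w_t$ corresponds to the least squares regression of $\varepsilon$ on $x$ in the estimation window.

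For a set $I$ of dates, let $W_I=\sum_{i\in I}x_ix_i^\top$, and let $P_I$ be the orthogonal projector onto
$$
\mathcal N_I=\Big\{v\in\mathbb R^N:\ \operatorname{supp}v\subset I,\ \sum_iv_ix_i=0\Big\}.
$$
The shortest vector in $\mathcal N_I$ whose $i$th coordinate is one is
$$
\alpha_{I,i}=e_i-\sum_{j\in I\setminus i}(x_j^\top W_{I\setminus i}^{-1}x_i)\,e_j,\qquad
\|\alpha_{I,i}\|^2=1+x_i^\top W_{I\setminus i}^{-1}x_i, \tag{6.1}
$$
and $P_Ie_i=\alpha_{I,i}/\|\alpha_{I,i}\|^2$.

Write $\alpha_t=\alpha_{[t-n,t],t}$, $h_t=\|\alpha_t\|^2-1$ and $W_t=W_{[t-n,t-1]}$. Then $r_t=\langle\alpha_t,\varepsilon\rangle$. Given $X=(x_1,\dots,x_N)$, the returns are therefore jointly normal with covariances $\Gamma_{st}=\langle\alpha_s,\alpha_t\rangle$. In particular,
$$
\operatorname{Cov}(r_s^2,r_t^2)=\operatorname{Cov}(h_s,h_t)+2\,\mathbb E\Gamma_{st}^2. \tag{6.2}
$$
The variable $h_t$ has the law of a ratio $\chi^2_d/\chi^2_q$ of independent variables. For this and other exact Wishart identities, see Muirhead (1982, Chapter 3).

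We write $O_*(\cdot)$ for a bound that holds in every fixed $L^r$, for large $n$ and uniformly in the dates. The norm $\|\cdot\|$ of a matrix is its operator norm. Two standard facts are used.

**(F1)** Let $Y$ be an $n\times a$ standard normal matrix, with $a/n$ bounded away from one. Outside an event of exponentially small probability, the spectrum of $Y^\top Y/n$ lies in a fixed compact subset of $(0,\infty)$. Moreover $\|n(Y^\top Y)^{-1}-I\|=O_*(\sqrt{a/n})$, and any fixed set of $n'\le n$ rows $Y'$ satisfies $\|Y'^\top Y'-n'I\|=O_*(\sqrt{na})$. See Davidson and Szarek (2001), and Chen and Dongarra (2005) for the tail bounds that control inverse moments.

**(F2)** Let $M$ be symmetric and determined by $X$, with $\|M\|=o_P(s_n)$ and $2\|M\|_F^2/s_n^2\to v$ in probability. Then the conditional characteristic function of $(\varepsilon^\top M\varepsilon-\operatorname{tr}M)/s_n$ given $X$ tends in probability to that of $N(0,v)$. This follows by diagonalizing $M$.

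### 6.2 The case $c<1$

**Proof of Theorem 2.1(i).** Let $s<t$. By (6.1), given $x_1,\dots,x_{t-1}$, the variable $\Gamma_{st}$ is centred normal with variance at most $\|W_t^{-1}\|\|\alpha_s\|^2=O_*(1/n)$. Also $\operatorname{Var}h_t=O(1/n)$. Now apply (6.2). ∎

**Lemma 6.1.** *Let $|I|/n\to a>c$, $|J|/n\to b>c$ and $|I\cap J|/n\to w$. Then, in probability,*
$$
\frac1n\operatorname{tr}(P_IP_J)\to f(a,b,w)=\frac{(a-c)(b-c)w}{ab-cw}.
$$

*Proof.* Put $O=I\cap J$, $\pi_a=1-c/a$, $\pi_b=1-c/b$, and
$$
T_1=\operatorname{tr}(W_I^{-1}W_OW_J^{-1}),\qquad T_2=n\operatorname{tr}(W_I^{-1}W_J^{-1}).
$$
By (F1), each leave-one-out quadratic form below has a matrix that is independent of $x_i$ and of norm $O(1/n)$, with exponentially high probability. The form thus differs from the trace of that matrix by $o_P(1)$, uniformly in $i$. Restoring $x_i$ changes the trace by $O(1/n)$. In particular $1+x_i^\top W_{I\setminus i}^{-1}x_i\to1/\pi_a$, and likewise for $J$.

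By (6.1),
$$
\frac1n\operatorname{tr}(P_IP_J)=\frac1n\sum_{i\in O}\frac{1+x_i^\top W_{I\setminus i}^{-1}W_{O\setminus i}W_{J\setminus i}^{-1}x_i}{\|\alpha_{I,i}\|^2\|\alpha_{J,i}\|^2}=w\pi_a\pi_b(1+T_1)+o_P(1).
$$
Apply the Sherman–Morrison formula to $x_i^\top W_J^{-1}W_I^{-1}x_i$. Summing over $O$, and then over $I$, gives
$$
T_1=w\pi_a\pi_bT_2+o_P(1),\qquad \operatorname{tr}W_J^{-1}=T_1+(a-w)\pi_aT_2+o_P(1).
$$
Since $\operatorname{tr}W_J^{-1}\to c/(b-c)$, we obtain $T_1\to cw/(ab-cw)$. Substitution proves the lemma. ∎

**Proof of Theorem 3.1.** Let $A$ have the columns $\alpha_t/\sqrt\theta$, $t\in\mathcal T$, so that $m\hat V_m/\theta=\varepsilon^\top AA^\top\varepsilon$. We apply (F2) to $AA^\top$.

*Step 1: the trace.* The variables $h_t-\operatorname{tr}W_t^{-1}$ are martingale differences with variance $2\mathbb E\operatorname{tr}W_t^{-2}=O(1/n)$. The Gaussian Poincaré inequality gives
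$$
\operatorname{Var}(\operatorname{tr}W_t^{-1})\le4\,\mathbb E\operatorname{tr}W_t^{-3}=O(n^{-2}).
$$
Hence $\operatorname{tr}AA^\top=m+O_P(1)$.

*Step 2: the operator norm.* By (F1), there is $\lambda>0$ such that all $W_t\succeq\lambda nI$ with probability tending to one. Put $\zeta_t=(e_t-\alpha_t)\mathbf 1\{W_t\succeq\lambda nI\}$. Given the past, $\zeta_t$ is centred normal with covariance of norm at most $1/(\lambda n)$. Successive conditioning gives, for every unit vector $v$,
$$
\mathbb E\exp\Big(\frac{\lambda n}4\sum_t\langle v,\zeta_t\rangle^2\Big)\le2^{m/2}.
$$
Markov's inequality and a $1/2$-net with at most $5^N$ points show that $\|A\|\le C$ with probability tending to one.

*Step 3: the Frobenius norm.* Fix $K$, and put $\delta=\rho/K$, $b_j=n+\lfloor jm/K\rfloor$ and $l_j=b_{j-1}+1-n$. For $b_{j-1}<t\le b_j$, let $\alpha_t'=\alpha_{[l_j,t],t}$. This freezes the left end of the window within each block. Let $A'$ have the columns $\alpha'_t/\|\alpha'_t\|$.

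The vector $\alpha_t'$ is orthogonal to $\mathcal N_{[l_j,t-1]}$, and this space contains $\alpha_t-\alpha'_t$. Therefore
$$
A'A'^\top=\sum_{j=1}^KQ_j,\qquad Q_j=P_{[l_j,b_j]}-P_{[l_j,b_{j-1}]},
$$
and
$$
\mathbb E\|\alpha_t-\alpha'_t\|^2=\mathbb E\|\alpha_t\|^2-\mathbb E\|\alpha_t'\|^2\le C\delta+o(1).
$$
As $\|\alpha_t\|^2/\theta\to1$ in $L^1$, it follows that $\mathbb E\|A-A'\|_F^2\le m\{C\delta+o(1)\}$. Step 2 applies to $A'$ with a constant independent of $K$. Hence, with probability tending to one,
$$
\|AA^\top-A'A'^\top\|_F\le C\|A-A'\|_F. \tag{6.3}
$$

Each $Q_j$ is a projector, and their ranks add up to $m$. By Lemma 6.1, $n^{-1}\operatorname{tr}(Q_iQ_{i+k})$ converges to the double increment of
$$
(a,b)\mapsto f\big(a,b,(a-k\delta)_+\big)
$$
over the square $[1,1+\delta]^2$. Direct differentiation gives
$$
\partial_bf(a,b,a-\kappa)=\frac{c\kappa(a-c)(a-\kappa)}{\{a(b-c)+c\kappa\}^2},
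$$
and the derivative of this expression in $a$ equals $\gamma_c(\kappa)$ at $a=b=1$. The increment is thus $\delta^2\gamma_c(k\delta)+O(\delta^3)$ for $k\delta\le1$. It vanishes for $k\delta\ge1+\delta$, and is $O(\delta^2)$ for the at most one remaining $k$.

There are $K-k$ pairs of blocks at distance $k$. Letting $n\to\infty$ and then $K\to\infty$, and using (6.3), we get $2\|AA^\top\|_F^2/m\to\sigma^2$. Together with Steps 1 and 2, this proves (i).

*Step 4: the relative loss.* We have
$$
1+\hat L_m=\frac{\hat V_m}{\varepsilon^\top P_{\mathcal T}\varepsilon/(m-d)},\qquad \varepsilon^\top P_{\mathcal T}\varepsilon\sim\chi^2_{m-d}. \tag{6.4}
$$
By Slutsky's lemma, it suffices to apply (F2) to $M=AA^\top-\frac m{m-d}P_{\mathcal T}$. Lemma 6.1 for $\operatorname{tr}(P_{\mathcal T}Q_j)$, together with (6.3), gives
$$
\frac1n\operatorname{tr}(P_{\mathcal T}AA^\top)\to\int_0^\rho(\partial_a+\partial_w)f\big(1,\rho,\min(t,1)\big)\,dt.
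$$
The integrand is $(\rho-c)\psi(\min(t,1))$. Hence $2\|M\|_F^2/m\to\sigma_L^2$, which proves (ii).

*Step 5: unknown mean.* Centring adds an intercept to the regression. It replaces $\alpha_t$ by the shortest vector $\alpha_t^\circ$ in $\mathcal N_{[t-n,t]}\cap\mathbf 1^\perp$ with $t$th coordinate one, whatever the mean is. As in Step 3,
$$
\mathbb E\|\alpha^\circ_t-\alpha_t\|^2=\mathbb E\big(\|\alpha^\circ_t\|^2-\|\alpha_t\|^2\big)=\frac{(n+1)(n-2)}{n(\nu-1)}-\frac{n-1}\nu=O(1/n).
$$
So $AA^\top$ changes by a matrix whose trace and Frobenius norm are $O_P(1)$. This proves (iii). ∎

### 6.3 The case $c=1$

Here $q=o(n)$. The space $\mathcal N_{[t-n,t]}$ is a uniformly distributed $q$-dimensional subspace of $\mathbb R^{[t-n,t]}$. It can thus be represented as the column space of an $(n+1)\times q$ standard normal matrix. Let $Y$ consist of the first $n$ rows of this matrix, and let $z^\top$ be the last row. Put
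$$
T=Y^\top Y,\qquad \hat z=z/\|z\|,\qquad\tau=(\hat z^\top T^{-1}\hat z)^{-1},\qquad\phi=\tau T^{-1}\hat z. \tag{6.5}
$$
The vector $\phi$ minimizes $\|Y\phi\|^2$ subject to $\langle\hat z,\phi\rangle=1$, and the minimum is $\tau$. Therefore
$$
\alpha_t=(Y\phi/\|z\|,\,1),\qquad h_t=\tau/\|z\|^2, \tag{6.6}
$$
where $\tau\sim\chi^2_d$ is independent of $z$.

The first lemma shows that the diagonal of $\Gamma$ is close to an independent sequence.

**Lemma 6.2.** *On an extension of the probability space, there are independent $\chi^2_q$ variables $\eta_t$, $t\in\mathcal T$, such that:*

*(i) if $\nu\ge1$, then $\nu\sum_t\mathbb E|h_t/d-1/\eta_t|=O(\sqrt n)$;*

*(ii) if $\nu\ge0$ is fixed, then $\sum_t|\Gamma_{tt}/n-1/\eta_t|=O_P(n^{11/18})$.*

*Proof.* Split $\mathcal T$ into a bounded number of intervals of length at most $n$. Consider one that starts at $t_0+1$. For $t=t_0+j$ with $j>q$, define
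$$
1+\tilde h_t=\min\Big\{\sum_{i>t_0}v_i^2:\ v\in\mathcal N_{[t-n,t]},\ v_t=1\Big\}.
$$
Apply (6.6) to the last $j$ rows. The pair $(h_t,\tilde h_t)$ has the law of $(\tau,\tilde\tau)/\|z\|^2$, where $\tilde\tau\sim\chi^2_{j-q}$ is also independent of $z$.

We claim that the $\tilde h_t$ are mutually independent. Let $U_j$ be the orthogonal complement of $x_{t-n},\dots,x_{t_0}$ in $\mathbb R^d$. These spaces increase with $j$ and have dimension $j-q$. Choose an orthonormal basis, determined by $x_1,\dots,x_{t_0}$, whose first $j-q$ vectors span $U_j$ for each $j$. In this basis, the rows $x_{t_0+1}^\top,x_{t_0+2}^\top,\dots$ form a standard normal array that is independent of $x_1,\dots,x_{t_0}$.

A vector $(v_{t_0+1},\dots,v_t)$ extends to an element of $\mathcal N_{[t-n,t]}$ exactly when $\sum_{i>t_0}v_ix_i\perp U_j$. Consequently
$$
\tilde h_t=\xi^\top(Z^\top Z)^{-1}\xi,
$$
where $Z$ is the upper left $(j-1)\times(j-q)$ corner of the array, and $\xi$ holds the first $j-q$ entries of row $j$.

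The earlier $\tilde h_s$ of this interval depend only on the nested spans of the leading columns of $Z$. They are thus functions of the orthogonal factor in the QR decomposition of $Z$, which is independent of $(Z^\top Z,\xi)$. The $\tilde h_s$ of earlier intervals depend only on $x_1,\dots,x_{t_0}$. This proves the claim.

We may now write $\tilde h_t=\tau'_t/\eta_t$, with mutually independent $\tau_t'\sim\chi^2_{j-q}$ and $\eta_t\sim\chi^2_q$. Compare both $h_t/d$ and $1/\eta_t$ with $\tilde h_t/(j-q)$. For fixed $0<b\le1$ with $b<q/2$, this gives
$$
\mathbb E|h_t/d-1/\eta_t|^b\le C(j-q)^{-b/2}\,\mathbb E\eta_t^{-b}. \tag{6.7}
$$

For the first $q$ dates of each interval, take fresh independent $\eta_t$. Each of these dates contributes $O(q^{-1/2})$ in (i), since $\nu h_t/d$ and $\nu/\eta_t$ are within $O(q^{-1/2})$ of one in $L^1$. Summing (6.7) with $b=1$ and $\mathbb E\eta_t^{-1}=1/\nu$ proves (i).

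For (ii), take $b=9/10$. The difference $\Gamma_{tt}/n-h_t/d$ has $b$th absolute moment $O(n^{-b})$. By (6.7) and the subadditivity of $y\mapsto y^b$, the sum in (ii) has $b$th moment $O(n^{1-b/2})$. Finally, $1/b-1/2=11/18$. ∎

For the off-diagonal entries, fix an interval $\mathcal T_0$ of at most $n+1$ dates, and let $U=\bigcup_{t\in\mathcal T_0}[t-n,t]$. Represent $\mathcal N_U$ as the column space of a standard normal matrix $G$ with rows $g_i^\top$, $i\in U$, and $q+|\mathcal T_0|-1$ columns.

Let $E_t$ be the common null space of the rows outside $[t-n,t]$. It has dimension $q$, and $\mathcal N_{[t-n,t]}=GE_t$. Write the orthogonal projection of $g_t$ onto $E_t$ as $\sqrt{\chi_t}\,v_t$ with $\|v_t\|=1$.

**Lemma 6.3.** *Let $s<t$ be in $\mathcal T_0$, and put $k=t-s$.*

*(i) The $\chi_t$ are independent $\chi_q^2$ variables. More generally, the arrays $(\chi_i,\langle v_i,v_j\rangle)_{i,j\in\mathcal B}$ of disjoint subintervals $\mathcal B\subset\mathcal T_0$ are independent.*

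*(ii) $\langle v_s,v_t\rangle=O_*((q+k)^{-1/2})$, and for $\nu\ge1$,*
$$
\mathbb E\,\frac{\nu^2\langle v_s,v_t\rangle^2}{\chi_s\chi_t}=\frac k{(k+\nu)(k+\nu+1)}.
$$

*(iii) $\Gamma_{st}=n(\chi_s\chi_t)^{-1/2}\{\langle v_s,v_t\rangle+\Delta_{st}\}$, where $\Delta_{st}=O_*(n^{-1/2})$.*

*Proof.* (i) Let $\mathcal B=[b,b']$, and condition on all rows except $g_b,\dots,g_{b'}$. Any index below $i-n$, for $i\in\mathcal T_0$, precedes $\mathcal T_0$. The conditioning therefore determines the arrays of all later subintervals.

For $i\in\mathcal B$, it also determines the null space $F_i$ of the rows with index below $i-n$ or above $b'$. These spaces are nested and have dimensions $q+b'-i$, and
$$
E_i=F_i\cap\{g_{i+1},\dots,g_{b'}\}^\perp .
$$
All nested families with these dimensions are isometric. By the rotation invariance of $g_b,\dots,g_{b'}$, the conditional law of the array of $\mathcal B$ does not depend on the conditioning. This proves (i).

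For (ii) and (iii), condition on the rows outside $[s-n,t]$ and restrict the other rows to their null space. This reduces the problem to $\mathcal T_0=[s,t]$, where $G$ has $q+k$ columns.

(ii) Given $g_t$ and $E_t$, the vector $v_s$ is uniform on the unit sphere of $g_t^\perp$ and independent of $\chi_s$. The projection of $v_t$ onto $g_t^\perp$ has squared length $1-\chi_t/\|g_t\|^2$. This gives the moment bound. The expectation equals
$$
\nu^2\cdot\frac1\nu\cdot\frac1{q+k-1}\cdot\mathbb E\Big(\frac1{\chi_t}-\frac1{\|g_t\|^2}\Big)=\frac{\nu}{\nu+k+1}\Big(\frac1\nu-\frac1{\nu+k}\Big).
$$

(iii) Let the columns of $V_t$ be an orthonormal basis of $E_t$, determined by the rows outside $[t-n,t]$. Apply (6.5) to the rows of $GV_t$ in $[t-n,t]$, and give the resulting quantities the index $t$. Do the same for $s$. Then $v_t=V_t\hat z_t$ and $\alpha_t=GV_t\phi_t/\sqrt{\chi_t}$. With
$$
Q=\sum_{i=t-n}^{s-1}V_s^\top g_ig_i^\top V_t,\qquad y=V_t^\top g_s,
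$$
we have
$$
\sqrt{\chi_s\chi_t}\,\Gamma_{st}=\phi_s^\top Q\phi_t+\sqrt{\chi_s}\,\langle y,\phi_t\rangle. \tag{6.8}
$$

The rows in $Q$ are independent of $V_s$ and $V_t$, and enter only through a space of dimension at most $2q$. By (F1), each of
$$
\|Q/n-(1-k/n)V_s^\top V_t\|,\qquad\|nT_s^{-1}-I\|,\qquad\|\phi_s-\hat z_s\|
$$
is $O_*(\sqrt{q/n})$.

Let $\phi_t^-$ be computed with the row $y^\top$ deleted from $Y_t$. Then $\|\phi_t^--\hat z_t\|=O_*(\sqrt{q/n})$ as well. Since $y$ is independent of $\phi_t^-$, we have $\langle y,\phi^-_t\rangle=O_*(1)$.

Let $\Pi$ project onto $\hat z_t^\perp$, which contains $\phi_t-\phi_t^-$. The first-order conditions for the two minimizers give $\Pi T_t(\phi_t-\phi_t^-)=-\Pi y\,\langle y,\phi_t^-\rangle$. Hence
$$
\|\phi_t-\phi^-_t\|\le\|T_t^{-1}\|\,\|y\|\,|\langle y,\phi_t^-\rangle|=O_*(\sqrt q/n),
$$
and so $\langle y,\phi_t\rangle=O_*(1)$. After division by $n$, the right side of (6.8) is therefore
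$$
\frac{\tau_s}n\langle\hat z_s,\omega\rangle+O_*(\sqrt q/n),\qquad \omega=T_s^{-1}Q\phi^-_t .
$$

The preceding bounds give $\|\omega-(1-k/n)V_s^\top v_t\|=O_*(\sqrt{q/n})$. This difference does not involve $g_s$, and given all other rows, $\hat z_s$ is uniform on the unit sphere of $\mathbb R^q$. Taking the inner product thus gains a factor $q^{-1/2}$:
$$
\langle\hat z_s,\omega\rangle=(1-k/n)\langle v_s,v_t\rangle+O_*(n^{-1/2}).
$$
Finally, $\tau_s/n=1+O_*(q/n+n^{-1/2})$. By (ii), replacing $\tau_s/n$ and $1-k/n$ by one costs $O_*(n^{-1/2})$. ∎

For $\nu\ge1$, the variable $\nu/\chi_t$ is bounded in $L^{4/3}$, uniformly in $\nu$. By independence, so is $\nu^2/(\chi_s\chi_t)$. Put $\tilde\Gamma_{st}=\nu\langle v_s,v_t\rangle/\sqrt{\chi_s\chi_t}$. Lemma 6.3 and Hölder's inequality give
$$
\|\tilde\Gamma_{st}^2\|_{L^{5/4}}\le\frac C{q+k},\qquad\mathbb E(\Gamma_{st}/\theta-\tilde\Gamma_{st})^2\le\frac Cn. \tag{6.9}
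$$

**Proof of Theorem 2.1(ii).** We have $h_sh_t=\tau_s\tau_t/(\chi_s\chi_t)$ and $\tau_s\tau_t/d^2=1+O_*(n^{-1/2})$. Hölder's inequality and the independence of $\chi_s$ and $\chi_t$ give $\operatorname{Cov}(h_s,h_t)/\theta^2=O(n^{-1/2})$. Now combine (6.2), (6.9) and Lemma 6.3(ii). ∎

**Lemma 6.4.** *Let $\nu\ge1$, let $\Lambda=\log(n/\nu)$, and let $R$ be the off-diagonal part of $\Gamma/\theta$. Then $\|R\|_F^2/(m\Lambda)\to2$ in probability, and $\|R\|=o_P(\sqrt{m\Lambda})$.*

*Proof.* Note that $\Lambda\to\infty$. Split $\mathcal T$ into a fixed number of nearly equal intervals of length at most $n$. Split each of them into $B=\lceil\Lambda\rceil$ nearly equal blocks. The block lengths $\ell$ are of order $n/B$, so $\log(\ell/\nu)\sim\Lambda$.

At lag $k$, at most $C\min(m,Bk)$ pairs of dates lie in different blocks. Apply (6.9) to each pair with $k\le n$, and recall that $\Gamma_{st}=0$ for $k>n$. The expected contribution of all these pairs to $\|R\|_F^2$ is at most
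$$
C\sum_{k\le n}\frac{\min(m,Bk)}k=O(m\log B)=o(m\Lambda).
$$

Within each interval, use one matrix $G$. By (6.9), replacing the entries of $R$ within the blocks by $\tilde\Gamma_{st}$ costs $O_P(m)$ in squared Frobenius norm.

For a block $\mathcal B$ of length $\ell$, let $F_{\mathcal B}$ be the sum of $\tilde\Gamma_{st}^2$ over $s<t$ in $\mathcal B$. Then
$$
\mathbb EF_{\mathcal B}=\sum_{k<\ell}\frac{(\ell-k)k}{(k+\nu)(k+\nu+1)}=\ell\{\log(\ell/\nu)+O(1)\},
$$
and Minkowski's inequality gives $\|F_{\mathcal B}\|_{L^{5/4}}\le C\ell\Lambda$.

The $B$ variables $F_{\mathcal B}$ of one interval are independent by Lemma 6.3(i). For independent centred variables, the inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_i|^{5/4}\le2\sum\mathbb E|X_i|^{5/4}$. It follows that
$$
\sum_{\mathcal B}(F_{\mathcal B}-\mathbb EF_{\mathcal B})=O_P(B^{4/5}\ell\Lambda)=o_P(m\Lambda),
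$$
which proves the first claim.

Similarly, $\max_{\mathcal B}F_{\mathcal B}\le(\sum_{\mathcal B}F_{\mathcal B}^{5/4})^{4/5}=o_P(m\Lambda)$. The block-diagonal approximation to $R$ has norm at most $\max_{\mathcal B}\sqrt{2F_{\mathcal B}}$, and the remainder has Frobenius norm $o_P(\sqrt{m\Lambda})$. This proves the second claim. ∎

**Proof of Theorem 3.2.** For $\nu\ge2$ write $\Gamma/\theta=D+R$, with $D$ diagonal. This matrix has the same nonzero eigenvalues as $\theta^{-1}\sum_t\alpha_t\alpha_t^\top$, so it can be used to check (F2). Since $d+\nu=n-1$,
$$
D_{tt}-1=\frac d{n-1}\Big(\frac{\nu h_t}d-1\Big). \tag{6.10}
$$

(i) For $\nu\ge3$ we have $\operatorname{Var}(\nu/\eta_t)=2/(\nu-2)\le2$. Lemma 6.2(i) and (6.10) give $\operatorname{tr}D=m+O_P(\sqrt m)$. Also $\mathbb E\|D\|_F^2=O(m)$. Both terms are negligible on the scale $\sqrt{m\Lambda}$. Lemma 6.4 and (F2) give the limit $N(0,4)$.

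(ii) For $\nu=2$ we have $\Lambda\sim\log m$. The independent variables $\lambda_t=2/\eta_t$ have mean one and tail $\mathbb P(\lambda_t>y)\sim1/(2y^2)$. The classical theorems for such tails (Feller, 1971, Sections VII.7 and XVII.5) give
$$
\frac{\sum_t(\lambda_t-1)}{\sqrt{m\log m}}\stackrel d\to N(0,\tfrac12),\qquad\frac{\sum_t\lambda_t^2}{m\log m}\stackrel P\to\frac12,\qquad\max_t\lambda_t=O_P(\sqrt m).
$$
By Lemma 6.2(i) and (6.10), $\sum_t|D_{tt}-\lambda_t|=O_P(\sqrt m)$. All three statements therefore hold for $D_{tt}$ as well.

Hence (F2) applies with limiting conditional variance $2(\tfrac12+2)=5$. This variance is not random, so the limit is independent of the limit of the conditional mean $\operatorname{tr}D$. The total variance is $5+\tfrac12$.

(iii), (iv) Let $\nu\in\{0,1\}$, and let $R_0$ be the off-diagonal part of $\Gamma/n$. Take $b=9/10$. By independence, $(\chi_s\chi_t)^{-b}$ is bounded in $L^r$ for some $r>1$. Lemma 6.3 and Hölder's inequality give $\mathbb E|\Gamma_{st}/n|^{2b}\le Ck^{-b}$. By subadditivity, $\mathbb E\|R_0\|_F^{2b}=O(n^{2-b})$, and so $\|R_0\|_F=O_P(n^{11/18})$.

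By the inequality of Hoffman and Wielandt (1953), the eigenvalues $\mu_t$ of $\Gamma/n$ can be labelled so that
$$
\sum_t(\mu_t-\Gamma_{tt}/n)^2\le\|R_0\|_F^2 .
$$
Let the $\xi_t$ be independent standard normal variables, independent of everything else. Then $m\hat V_m/n$ has the law of $\sum_t\mu_t\xi_t^2$. Given $X$, the sum $\sum_t(\mu_t-\Gamma_{tt}/n)\xi_t^2$ has mean zero and variance at most $2\|R_0\|_F^2$. With Lemma 6.2(ii), we obtain
$$
\sum_t\mu_t\xi_t^2=\sum_t\xi_t^2/\eta_t+O_P(n^{11/18}).
$$
The error is $o_P(m^{2/3})$, and the summands on the right are independent and identically distributed.

For $q=3$ the summands have mean one and tail asymptotic to $\frac4{3\pi}y^{-3/2}$. For $q=2$ their tail is $1-\sqrt{y/(1+y)}\sim1/(2y)$, and
$$
\mathbb E\min(\xi_t^2/\eta_t,m)=m-\sqrt{m(m+1)}+\operatorname{arsinh}\sqrt m=\tfrac12\{\log(4m)-1\}+o(1).
$$
The stable limit theorem (Feller, 1971, Section XVII.5) now gives (iii), where $\theta=n-1$, and (iv).

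If $\rho>1$, then (6.4) gives $1+\hat L_m=\hat V_m\{1+O_P(m^{-1/2})\}$. This factor is negligible in all four cases. ∎
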